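# Contextual Decision Making: The Price of Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predict-then-optimize (PtO) methods often fit a conditional expected cost by a weighted sum of observed costs, and nonnegative weights keep the fitted problem convex. Hong, Huang, and Li (2026) show that nonnegative weights computed from $d_x$ covariates have worst-case regret at least of order $n^{-4/(d_x+4)}$, however smooth the objective, and they leave tightness open. We show that this bound is not tight and determine the rate. For sufficiently smooth objectives it is $n^{-3/(d_x+6)}$ in their setting of a scalar decision, and $n^{-2/(d_x+4)}$ in every higher decision dimension. We then let the weights depend arbitrarily on the outcomes. For $\beta$-smooth objectives, such weights attain the unrestricted minimax rate in every decision dimension if and only if $\beta(d_x-2)\le 2d_x$. Beyond this threshold, the regret exponent tends to $2/(d_x+2)$ as the decision dimension grows.

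## 1. Introduction

A retailer who orders stock for tomorrow can look up past days with similar weather and prices and ask which order would have worked best on those days. Much of data-driven operations follows this pattern. After observing a context $x$, the decision maker weights the historical observations $(x_i,y_i)$ and minimizes

$$\hat h_n(z;x)=\sum_{i=1}^n\omega_{n,i}(x)\,c(z;x_i,y_i) \tag{1}$$

over the decision $z$. If the cost $c$ is convex in $z$ and the weights are nonnegative, this is a convex program. Signed weights can cancel more bias, but they may destroy convexity.

Hong, Huang, and Li (2026) call this tension the convexity–efficiency dilemma. Their Theorem 1 gives the regret lower bound $n^{-4/(d_x+4)}$ for nonnegative weights that depend only on the covariates, and they note that other hard instances may yield a sharper bound. We therefore ask: *How much smoothness can nonnegative weights exploit?*

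The answer depends first on the decision dimension $d_z$. When $d_z\ge2$, covariate-based weights exploit exactly two derivatives, and the best regret for smooth objectives is of order $n^{-2/(d_x+4)}$, the square root of the earlier bound. When $d_z=1$ they exploit exactly three, and the rate is $n^{-3/(d_x+6)}$. The fitted objective has a second-order bias in both cases. With a scalar decision, however, that bias can change the decision materially only on a thin set of contexts.

The answer also depends on what the weights are allowed to see. Regression forests, for example, choose their weights using the outcomes, and so fall outside the earlier theorem. We show that outcome dependence moves the barrier without removing it. For $d_x\ge3$, nonnegative weights are rate-optimal in all decision dimensions precisely up to smoothness $2d_x/(d_x-2)$.

### 1.1. Related Literature

Weighted objectives of the form (1) are studied by Ban and Rudin (2019) and Bertsimas and Kallus (2020). Bertsimas and Koduri (2022) use signed kernel weights, and Kallus and Mao (2023) train nonnegative forest weights on decision cost. Wang, Hanasusanto, and Ho (2024) obtain regret $\widetilde O(n^{-1/(d_x+2)})$ for Nadaraya–Watson weights and Lipschitz objectives. The closest work is Hong et al. (2026). We adopt their model, and Lemma 3 below is a one-scale version of their tradeoff between the spread and the variance of the weights. Our hard instances differ from theirs.

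The unrestricted rate $n^{-\beta/(2\beta+d_x)}$ is classical in regression (Stone 1982) and classification (Audibert and Tsybakov 2007), as is the second-order bias of positive kernels. Samworth (2012) obtains the optimal excess risk $n^{-4/(d_x+4)}$ for nonnegatively weighted nearest-neighbor classifiers, assuming that the regression function has a nonzero gradient on the decision boundary. Our scalar rate is governed by the degenerate boundaries that this assumption excludes.

Several of our tools have known origins. Nonnegative weights that match a moment condition appear in Hall, Wolff, and Yao (1999). Doosti and Hall (2016) fit nonnegative weights to a higher-order pilot estimate in density estimation. Counting support constraints and leaving one observation out is the method of Calafiore and Campi (2005).

Section 2 sets up the problem. Sections 3 and 4 treat covariate-based and outcome-dependent weights, Section 5 compares them, and Section 6 concludes. All proofs are in the appendix.

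## 2. Problem Formulation

The data are $n\ge2$ i.i.d. copies of $(X,Y)\sim P$, and the cost $c$ is known and measurable. Write

$$h(z;x)=\mathbb E[c(z;X,Y)\mid X=x],\qquad h^*(x)=\min_{z\in\mathcal Z}h(z;x),$$

and let $z^*(x)$ be a minimizer.

**Assumption 1.** The set $\mathcal Z\subset\mathbb R^{d_z}$ is convex and compact, with diameter $D$. Each $c(\cdot;x,y)$ is convex, $G$-Lipschitz, and bounded in absolute value by $M$.

**Assumption 2.** $X$ has a density on $\mathcal X=[0,1]^{d_x}$ with values in $[p_{\min},p_{\max}]\subset(0,\infty)$.

**Assumption 3.** Let $\beta>0$ and $\ell=\lceil\beta\rceil-1$. For every $z$, the partial derivatives of $h(z;\cdot)$ of order at most $\ell$ are bounded by $B$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $B$.

Let $\mathcal P_\beta$ be the class of instances $(P,c)$ that satisfy these assumptions with fixed positive constants. The regret of a decision rule $\hat z_n$ is $\mathcal R_n=\mathbb E[h(\hat z_n(X);X)-h^*(X)]$, where the expectation is over the data and an independent context $X$.

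A *nonnegative rule* chooses nonnegative weights with positive sum and selects a minimizer of (1). We normalize the weights to sum to one. The rule is *admissible* if its weights do not depend on $y_{1:n}$. Let

$$\mathfrak R_n^{\rm all}\le\mathfrak R_n^{+}\le\mathfrak R_n^{\rm adm}$$

be the infima of $\sup_{\mathcal P_\beta}\mathcal R_n$ over all rules, nonnegative rules, and admissible rules, respectively.

Our upper bounds hold for every $\mathcal Z$ and every outcome space $\mathcal Y$. In the lower bounds and two-sided statements we take $\mathcal Y=[-R,R]$ and $\mathcal Z=[-R,R]^{d_z}$. All our hard instances have uniform covariates, objectives that are infinitely differentiable in $x$, and $\mathrm{Var}(Y\mid X)\ge R^2/5$. For large $R$ they therefore satisfy the conditions of Hong et al. (2026). The positive constants $c_0$ and $C$ depend only on the dimensions and the fixed parameters, and may change from line to line.

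The following benchmark is classical in substance. We prove it for completeness.

**Proposition 1.** $\mathfrak R_n^{\rm all}\asymp n^{-\beta/(2\beta+d_x)}$.

## 3. Covariate-Based Weights

### 3.1. A Sharper Lower Bound

**Theorem 1 (Lower Bound for Admissible Weights).** For every $\beta>0$,

$$\mathfrak R_n^{\rm adm}\ \ge\ \begin{cases}c_0\,n^{-3/(d_x+6)},&d_z=1,\\[2pt] c_0\,n^{-2/(d_x+4)},&d_z\ge2.\end{cases}$$

In each case the bound holds for one fixed cost that depends on neither $n$ nor $x$. For $d_z=1$ it is a multiple of the newsvendor cost $|z-y|$.

Both bounds exceed $n^{-4/(d_x+4)}$ by a power of $n$ for every $d_x$. The earlier proof uses a strongly convex cost, under which regret is the square of an estimation error. Our instances are nearly flat in one direction, so that a small error moves the decision far.

### 3.2. Moment-Matching Weights: Attaining the Bound

Fix a bandwidth $r\in(0,1]$ and an interior context $x$. Set $r_j(x)=\min\{r,x_j,1-x_j\}$ and $U_i=((X_{ij}-x_j)/r_j(x))_{j\le d_x}$. Let $\varphi(u)$ list the monomials of degree at most $\max\{2,\ell\}$, beginning with $1$.

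Split $[-1,1]^{d_x}$ into $N$ congruent cubes, where $N$ is a large constant. Let $n_k$ count the $U_i$ in cube $k$, and let $m_k$ be the average of $\varphi(U_i)$ over them. On the event $\mathcal E(x)$ that every $n_k\ge1$, define, for a vector $b$,

$$H=\frac1N\sum_{k=1}^N m_km_k^\top,\qquad \omega_{n,i}(x)=\frac{m_k^\top H^{-1}b}{Nn_k}\quad\text{if $U_i$ lies in cube $k$}, \tag{2}$$

and give all other observations weight zero. Then $\sum_i\omega_{n,i}(x)\varphi(U_i)=b$. Off $\mathcal E(x)$, use the weights $1/n$.

The choice $b=\varphi(0)$ gives signed weights of local polynomial type. The choice $b=\bar b:=2^{-d_x}\int_{[-1,1]^{d_x}}\varphi$ matches the moments of the uniform distribution and gives admissible weights (Lemma 2).

These admissible weights have bias of order $r^2$. The next lemma shows that, for a scalar decision, the resulting regret is much smaller.

Let $d_x=d_z=1$, and let primes denote derivatives in $x$. For an interval $I=[z_1,z_2]\subseteq\mathcal Z$, possibly a single point, put $F_I(x)=h(z_2;x)-h(z_1;x)$. Call $I$ *rising at $x$* if $h(\cdot;x)$ is nondecreasing on $I$, and define

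$$A_r(x)=\sup\{-F_I''(x):\ I\text{ is rising at }x,\ F_I(x)\le-r^2F_I''(x)\}\ \ge 0 .$$

Thus $r^2A_r(x)$ bounds the loss from any upward shift of the decision caused by the bias $r^2h''$.

**Lemma 1.** Suppose $h$ is convex and $G$-Lipschitz in $z$ and satisfies Assumption 3 with $\beta>2$. For $0<r\le1$,

$$\int_0^1A_r(x)\,dx\le C\phi(r),\qquad \phi(r)=\begin{cases}r^{\beta-2},&2<\beta<3,\\ r\log(e/r),&\beta=3,\\ r,&\beta>3.\end{cases}$$

The lemma needs no margin condition, strong convexity, or differentiability in $z$.

**Theorem 2 (Minimax Rate for Admissible Weights).** Let $\beta_*=\min\{\beta,3\}$ if $d_z=1$, and $\beta_*=\min\{\beta,2\}$ if $d_z\ge2$. Then

$$\mathfrak R_n^{\rm adm}\asymp n^{-\beta_*/(2\beta_*+d_x)},$$

except that the upper bound has an extra factor $\log n$ when $(d_z,\beta)=(1,3)$. The upper bound is attained by the weights (2) with $b=\bar b$ and $r=n^{-1/(2\beta_*+d_x)}$, for any selection of minimizer.

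## 4. Outcome-Dependent Weights

### 4.1. A Barrier for Every Nonnegative Rule

If some change of decision strictly lowers every observed cost, then no nonnegative weights can select that decision. We construct instances in which this happens to all near-optimal decisions. For $d_z\ge2$, define

$$\underline d=\begin{cases}d_z,&d_z\le d_x+1,\\[2pt] d_x+2-1/\lfloor (d_z-1)/d_x\rfloor,&d_z>d_x+1.\end{cases}$$

**Theorem 3 (Lower Bound for Arbitrary Nonnegative Weights).** For every $\beta>0$ and $d_z\ge2$, we have $\mathfrak R_n^+\ge c_0\,n^{-2/\underline d}$. The bound holds even if the rule knows $P$.

When $d_z>d_x\ge3$, this is polynomially larger than $n^{-4/(d_x+4)}$, although the restriction on the weights has been removed. The hard cost depends on $n$ and $x$. Appending $X$ to the outcome vector turns it into a cost of the form $c(z;y)$, so the bound also covers that formulation, with $d_y=d_x+1$.

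### 4.2. Improving a Pilot Decision

Partition $\mathcal X$ into cubes $Q$ of side $\rho$. From the first half of the sample, compute the signed-weight estimate $\tilde h$ given by (2) with $b=\varphi(0)$ and $r=n^{-1/(2\beta+d_x)}$. Let $z_Q$ minimize $\int_Q\tilde h(z;x)\,dx$. For $x\in Q$, output the minimum-norm solution $\hat z_Q$ of

$$\min_{z\in\mathcal Z}\ \max_{i\in\text{second half}}\ \{c(z;X_i,Y_i)-c(z_Q;X_i,Y_i)\}. \tag{3}$$

The maximum in (3) equals the maximum over convex combinations of its terms. By the convex–concave minimax theorem, $\hat z_Q$ minimizes one such combination. Hence this is a nonnegative rule.

**Theorem 4 (Upper Bound for Nonnegative Weights).** Let $\beta\ge2$ and $\overline d=\min\{4d_z,\ d_x+2-d_x/(2d_z)\}$. For a suitable $\rho$, this rule gives

$$\mathfrak R_n^+\le C\big(n^{-\beta/(2\beta+d_x)}+n^{-2/\overline d}\big).$$

**Corollary 1.** If $d_z=1$ or $\beta(d_x-2)\le2d_x$, then $\mathfrak R_n^+\asymp\mathfrak R_n^{\rm all}$. If $\beta(d_x-2)>2d_x$, then for every $\epsilon>0$ and all sufficiently large $d_z$,

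$$c_0\,n^{-2/(d_x+2)-\epsilon}\le\mathfrak R_n^+\le C\,n^{-2/(d_x+2)},$$

and $\mathfrak R_n^+/\mathfrak R_n^{\rm all}$ grows at least as a power of $n$.

To see this, note that $\beta(d_x-2)\le2d_x$ is equivalent to $\beta/(2\beta+d_x)\le2/(d_x+2)$. Moreover, $\overline d<d_x+2$ always, $\overline d\le4$ when $d_z=1$, and $\underline d\to d_x+2$ as $d_z\to\infty$. The case $\beta<2$ follows from Theorem 2.

## 5. Choosing a Class of Weights

Table 1 gives the largest smoothness for which each class attains the exponent of Proposition 1.

**Table 1.** Smoothness exploited by each class of weights.

| Weights | Decision dimension | Largest $\beta$ | Regret exponent as $\beta\to\infty$ |
|---|---|---|---|
| Admissible | $d_z\ge2$ | $2$ | $2/(d_x+4)$ |
| Admissible | $d_z=1$ | $3$ | $3/(d_x+6)$ |
| Nonnegative, $d_x\ge3$ | Worst case over $d_z$ | $2d_x/(d_x-2)$ | $2/(d_x+2)$ |
| Nonnegative | $d_z=1$, or any $d_z$ if $d_x\le2$ | No limit | $1/2$ |
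| Signed | Any | No limit | $1/2$ |

The bound $n^{-4/(d_x+4)}$ separates admissible from unrestricted rules only when $\beta(d_x-4)>4d_x$, and hence never when $d_x\le4$. Theorem 2 shows that the separation occurs in every covariate dimension and locates where it begins.

These are worst-case statistical comparisons. In particular, computing the pilot decisions in Section 4.2 may require nonconvex optimization, although it can be done offline.

## 6. Conclusion

Covariate-based nonnegative weights exploit three derivatives for scalar decisions and two for vector decisions. Outcome-dependent weights exploit more, up to a sharp threshold when the decision dimension is unrestricted.

Two gaps remain. We do not know whether a logarithmic factor is needed when $(d_z,\beta)=(1,3)$. Beyond the threshold of Corollary 1, our bounds do not in general determine the exponent of $\mathfrak R_n^+$ for a fixed $d_z\ge2$.

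## References

Audibert J-Y, Tsybakov AB (2007) Fast learning rates for plug-in classifiers. *Ann. Statist.* 35(2):608–633.

Ban G-Y, Rudin C (2019) The big data newsvendor: Practical insights from machine learning. *Oper. Res.* 67(1):90–108.

Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. *Management Sci.* 66(3):1025–1044.

Bertsimas D, Koduri N (2022) Data-driven optimization: A reproducing kernel Hilbert space approach. *Oper. Res.* 70(1):454–471.

Calafiore G, Campi MC (2005) Uncertain convex programs: Randomized solutions and confidence levels. *Math. Programming* 102(1):25–46.

Doosti H, Hall P (2016) Making a non-parametric density estimator more attractive, and more accurate, by data perturbation. *J. Roy. Statist. Soc. Ser. B* 78(2):445–462.

Fitzpatrick S (1988) Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20:59–65.

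Hall P, Wolff RCL, Yao Q (1999) Methods for estimating a conditional distribution function. *J. Amer. Statist. Assoc.* 94(445):154–163.

Hong LJ, Huang W, Li X (2026) Contextual decision making: Predictive or generative. arXiv:2610.32584.

Kallus N, Mao X (2023) Stochastic optimization forests. *Management Sci.* 69(4):1975–1994.

Samworth RJ (2012) Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40(5):2733–2763.

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10(4):1040–1053.

Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press, Cambridge, UK).

Wang Y, Hanasusanto GA, Ho CP (2024) Generalization bounds for contextual stochastic optimization using kernel regression. arXiv:2407.10764.

# Appendix

Write $d=d_x$, $\omega_i=\omega_{n,i}(x)$, $c_i(z)=c(z;X_i,Y_i)$, and $\Gamma(z;x)=h(z;x)-h^*(x)$.

In the lower bounds, $X$ is uniform, and the instances satisfy Assumptions 1 and 3 with constants independent of $n$. Rescaling $y$, changing $z$ affinely, and multiplying the cost by a small constant then gives any prescribed $R,G,M,B$.

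## EC.1. Proofs in Sections 2 and 3

### EC.1.1. Properties of the Weights

**Lemma 2.** Let $b\in\{\varphi(0),\bar b\}$ and let $N$ be a sufficiently large constant. Then (2) is well defined, and it is admissible when $b=\bar b$. With $\xi(x)=\sup_z|\sum_i\omega_i(c_i(z)-h(z;X_i))|$,

$$\int_{\mathcal X}\Big(\mathbb P(\mathcal E(x)^c)+\mathbb E[\xi(x)\mathbf 1_{\mathcal E(x)}]\Big)dx\le C(nr^d)^{-1/2}.$$

*Proof.* As $N\to\infty$, $H$ converges to the positive definite matrix $H_\infty=2^{-d}\int\varphi\varphi^\top$, uniformly over designs in $\mathcal E(x)$. Hence $|m_k^\top H^{-1}b|\le C$ for large $N$. Since $H_\infty^{-1}\bar b$ is the first unit vector, $m_k^\top H^{-1}\bar b\to1$ uniformly, which gives nonnegativity. The weights sum to the first entry of $b$, which is $1$.

Put $S=\sum_i\omega_i^2$, so that $S\le C\sum_kn_k^{-1}$ on $\mathcal E(x)$. Given the covariates, the process defining $\xi(x)$ is centered and has variance at most $M^2S$. By Hoeffding's lemma, its increments are sub-Gaussian with parameter $G\sqrt S\|z-z'\|$. Dudley's inequality (Vershynin 2018, Theorem 8.1.3) bounds its expected oscillation by a universal multiple of $GD\sqrt{d_zS}$. Therefore $\mathbb E[\xi(x)\mid X_{1:n}]\le C\sqrt S$.

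Each $n_k$ is binomial with mean $\mu_k\ge c_0n\prod_jr_j(x)$. We have $\mathbb E[n_k^{-1}\mathbf 1\{n_k\ge1\}]\le2/\mu_k$ and $\mathbb P(n_k=0)\le e^{-\mu_k}\le\mu_k^{-1/2}$. The integrand is thus at most $C(n\prod_jr_j(x))^{-1/2}$. Finally, $\int_0^1r_j(x)^{-1/2}dx_j\le5r^{-1/2}$. ∎

### EC.1.2. Proof of Proposition 1

With $b=\varphi(0)$, the weights reproduce polynomials of degree $\ell$ on $\mathcal E(x)$. Call the fitted objective $\tilde h$. For $r=n^{-1/(2\beta+d)}$, Taylor's theorem and Lemma 2 give

$$\mathbb E\int_{\mathcal X}\sup_z|\tilde h(z;x)-h(z;x)|\,dx\le C\big(r^\beta+(nr^d)^{-1/2}\big)\le Cn^{-\beta/(2\beta+d)}. \tag{4}$$

A minimizer of $\tilde h(\cdot;x)$ has regret at most twice this supremum, which proves the upper bound.

For the lower bound, use one decision coordinate $z\in[-1,1]$ and the instances

$$c=|z-y|,\qquad Y\in\{-1,1\},\qquad \mathbb E[Y\mid X]=f(X),\qquad |f|\le\tfrac12. \tag{5}$$

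Here $h(z;x)=1-zf(x)$. We follow Assouad's method. Partition $\mathcal X$ into cubes $Q$ with lower corners $x_Q$ and side $r=1/\lceil n^{1/(2\beta+d)}\rceil$. Fix a nonzero smooth $\psi$ with values in $[0,1]$ and support in $(0,1)^d$. For signs $e_Q$, let $f_e(x)=\frac13r^\beta\sum_Qe_Q\psi((x-x_Q)/r)$.

Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $nr^{2\beta+d}/3\le1/3$, and hence by total variation at most $1/2$. The regret at $x\in Q$ is $|f_e(x)|(1-e_Q\hat z_n(x))$. Its expectations under the two values of $e_Q$ therefore sum to at least $|f_e(x)|$. Averaging over $e$ and $x$ gives regret at least $c_0r^\beta$. ∎

### EC.1.3. Proof of Theorem 1

Fix an admissible rule and a context $x$. Put $S=\sum_i\omega_i^2$, $V_j=\sum_i\omega_i(X_{ij}-x_j)^2$, and $\kappa=(8d)^{-d/2}/8$.

**Lemma 3.** For each $r>0$, with probability at least $1/2$, either $\max_jV_j>r^2$ or $S\ge\kappa/(nr^d)$.

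*Proof.* By Markov's inequality, with probability at least $1/2$ the ball of radius $r\sqrt{2d}$ about $x$ contains at most $K=2n(8d)^{d/2}r^d$ covariates. If every $V_j\le r^2$, this ball carries weight at least $1/2$. The Cauchy–Schwarz inequality then gives $1/4\le KS$. ∎

**Lemma 4.** Let $\zeta_i\in\{-1,1\}$ be independent with $|\mathbb E\zeta_i|\le1/2$, and let $Z=\sum_ia_i(\zeta_i-\mathbb E\zeta_i)$ with $a\ne0$. Each of the events $Z>\|a\|/10$ and $Z<-\|a\|/10$ has probability at least $1/64$.

*Proof.* Let $s^2=\mathbb EZ^2\ge\frac34\|a\|^2$. Each $\zeta_i$ has kurtosis at most $7/3$, so $\mathbb EZ^4\le3s^4$. Hölder's inequality gives $\mathbb E|Z|\ge s/\sqrt3$. Hence $s/4\le\mathbb EZ^+\le s/8+s\,\mathbb P(Z>s/8)^{1/2}$. The same argument applies to $-Z$. ∎

Condition on covariates in the event of Lemma 3. The weights are then fixed. Write $\bar Y=\sum_i\omega_iY_i$.

*Case 1: $d_z=1$.* Use the instances (5) and $r=n^{-1/(d+6)}$. Since $\hat h_n(z;x)=1-z\bar Y$, the regret at $x$ is $2|f(x)|$ whenever $f(x)\bar Y<0$. Consider

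$$f_0\equiv\sqrt\kappa\,r^3/10,\qquad f_{j,\tau}(x)=\tfrac12\big[(x_j-\tau)^2-r^2/4\big]\quad(j\le d,\ \tau\in[0,1]).$$

If $S\ge\kappa/(nr^d)=\kappa r^6$, then under $f_0$ Lemma 4 gives $\bar Y<0$ with probability at least $1/64$. The conditional expected regret is at least $c_0r^3$.

Otherwise $V_j>r^2$ for some $j$. Whenever $|\tau-x_j|\le r/4$, we have $f_{j,\tau}(x)\le-3r^2/32$. On the other hand, the triangle inequality gives $(\sum_i\omega_i(X_{ij}-\tau)^2)^{1/2}>3r/4$, so $\sum_i\omega_if_{j,\tau}(X_i)>0$. By Lemma 4, $\bar Y>0$ with probability at least $1/64$, and the conditional expected regret is at least $c_0r^2$. These values of $\tau$ fill an interval of length at least $r/4$.

Integrating over the covariates and $x$ yields

$$\mathcal R_n(f_0)+\sum_{j=1}^d\int_0^1\mathcal R_n(f_{j,\tau})\,d\tau\ge c_0r^3 .$$

Some instance therefore has regret at least $c_0r^3/(d+1)$.

*Case 2: $d_z\ge2$.* Use two decision coordinates $(u,t)\in[-1,1]^2$ and the convex cost

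$$c(u,t;y)=\frac{(u-|y|)^2}{2-t}-ty.$$

Let $r=n^{-1/(d+4)}$ and $\delta=\min\{\sqrt\kappa/20,1/72\}\,r^2$. In instance $j\le d$, let $m(x)=(1+x_j)/2$ and $Y=m(X)\zeta$, where $\zeta\in\{-1,1\}$ is independent of $X$ with mean $\delta$. Then

$$\Gamma(u,t;x)=\frac{(u-m(x))^2}{2-t}+\delta m(x)(1-t),\qquad \hat h_n(u,t;x)=\frac{(u-\bar m)^2+v}{2-t}-t\bar Y,$$

where $\bar m$ and $v$ are the weighted mean and variance of the $m(X_i)$.

Every minimizer of $\hat h_n$ has $u=\bar m$. It also has $t=-1$, and so regret at least $\delta$, if $\bar Y<v/9$. By Lemma 4, $\bar Y<\delta-\sqrt S/20$ with probability at least $1/64$. The conditional expected regret is thus at least $\delta/64$ if $S\ge\kappa r^4$ or $v\ge9\delta$.

If $S<\kappa r^4$, choose $j$ with $V_j>r^2$. Then $v+(\bar m-m(x))^2=V_j/4>18\delta$. Either $v\ge9\delta$, or the first term of $\Gamma$ exceeds $3\delta$. In all cases, the conditional expected regrets of the $d$ instances sum to at least $\delta/64$. Integration completes the proof. ∎

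### EC.1.4. Proof of Lemma 1

A context with large $A_r(x)$ lies near a zero of some $F_I$. We count nearly double zeros directly. We compare simple zeros with the same quantity at a coarser scale $\lambda$, which gives a recursion.

Let $\alpha=\min\{\beta-2,1\}$. Every $F_I''$ is bounded by $2B$ and is $\alpha$-Hölder with constant $2B$. Second differences approximate $h''$ uniformly, so $h''$ is jointly continuous. The suprema below are therefore upper semicontinuous in $x$, and hence measurable.

Fix $\lambda<1/10$ and write $\widetilde F(x)=[F(x-\lambda)+F(x+\lambda)]/2$. Then

$$F_I(x)-\widetilde F_I(x)=-\tfrac12\lambda^2F_I''(x')\quad\text{for some }|x'-x|\le\lambda. \tag{6}$$

*Step 1: Nearly double zeros.* For $x\in[\lambda,1-\lambda]$, define

$$T(x)=\sup\{-F_I''(x):\ I\text{ is rising at }x,\ F_I(x-\lambda)\le0,\ F_I(x+\lambda)\le0\}.$$

We claim that

$$\int T\le C\phi(\lambda). \tag{7}$$

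For $t=2^{-j}B$ with $j\ge0$, let $S_t=\{t<T\le2t\}$. The levels $t\le\lambda^\alpha$ contribute at most $2\lambda^\alpha$ in total, so assume $t>\lambda^\alpha$. For each $x\in S_t$, choose an interval $I_x$ from the definition of $T(x)$ with $t<-F_{I_x}''(x)\le2t$. We use the following fact.

(∗) If $x,x'\in S_t$ and both $F_{I_x}$ and $F_{I_{x'}}$ are strictly concave between $x$ and $x'$, then $|x-x'|\le\lambda$.

To prove it, assume by symmetry that the left endpoint of $I_x$ is at most that of $I_{x'}$. By convexity, $h(\cdot;x)$ is nondecreasing to the right of this endpoint. So $F_{I_{x'}}$ is nonnegative at both $x$ and $x'$, and therefore positive between them. If $|x-x'|>\lambda$, this contradicts $F_{I_{x'}}(x'\pm\lambda)\le0$.

By (∗), each interval of length $(t/2B)^{1/\alpha}$ meets $S_t$ in a set of diameter at most $\lambda$. Hence $|S_t|\le C\lambda t^{-1/\alpha}$. Summing $2t|S_t|$ over $t>\lambda^\alpha$ proves (7) when $\beta\le3$.

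*Step 2: Removing the logarithm when $\beta>3$.* Now $\alpha=1$, and each $F_I'''$ is $\gamma$-Hölder with constant $2B$, where $\gamma=\min\{\beta-3,1\}$. It suffices to find $\epsilon>0$ such that $|S_t|\le C\lambda t^{\epsilon-1}$ for all $t\in(\lambda,1]$. Put $b=t^\epsilon$, and require $(1-\epsilon)(1+\gamma)\ge1$.

First consider the points $x\in S_t$ with $|F_{I_x}'''(x)|\le b$. At distance $s$ from $x$, the function $F_{I_x}''$ has changed by at most $bs+2Bs^{1+\gamma}$. This is at most $t$ for $s\le c_0t^{1-\epsilon}$. By (∗), these points have outer measure at most $C\lambda t^{\epsilon-1}$.

Now consider the other points. A third difference with step $s\le1/6$ shows that, for every interval $J\subseteq\mathcal Z$,

$$\|F_J'''\|_\infty\le8G|J|s^{-3}+2B(3s)^\gamma .$$

Thus $\|F_J'''\|_\infty\le b/4$ whenever $|J|\le c_0b^{1+3/\gamma}$. Partition $\mathcal Z$ into $K\le Cb^{-1-3/\gamma}$ cells that are this short. The interval $I_x$ consists of whole cells and at most two partial cells. It therefore contains a cell $J$ with $|F_J'''(x)|\ge b_1:=b/(2K)$. Since $I_x$ is rising and $\widetilde F_{I_x}(x)\le0$, equation (6) also gives

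$$0\le F_J(x)\le F_{I_x}(x)\le\lambda^2(t+B\lambda)\le Ct^3 .$$

Partition $[0,1]$ into at most $Cb_1^{-1/\gamma}$ pieces on which every $F_J'''$ varies by at most $b_1/2$. Suppose four of our points share a cell $J$ and a piece, and are at mutual distance at least $s$. The third divided difference of $F_J$ at these points has absolute value at least $b_1/12$ and at most $Ct^3/s^3$. Hence $s\le Ctb_1^{-1/3}$.

The points sharing a cell and a piece can thus be covered by $Cb_1^{-1/3}$ intervals of length $t/(2B)$. The total number of these intervals is at most $CKb_1^{-1/\gamma-1/3}\le Cb^{-\nu}$, where $\nu$ depends only on $\gamma$. By (∗), each contributes measure at most $\lambda$. Taking $\epsilon$ so small that $\nu\epsilon\le1-\epsilon$ completes the proof of (7).

*Step 3: Reduction to simple zeros.* Let $\theta=1/3072$, $r=\theta\lambda$, and $a=20B\lambda^\alpha$. Fix a window $W=[j\lambda,(j+1)\lambda]\subset[2\lambda,1-2\lambda]$. Let $W_1$ and $W_2$ be its closed $\lambda$- and $2\lambda$-neighborhoods. Every $F_I''$ varies by at most $a/2$ on $W_2$.

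Fix $x_W\in W$. Starting from the left endpoint of $\mathcal Z$, cut $\mathcal Z$ each time $h''(\cdot;x_W)$ has changed by $\pm a$ since the last cut. By uniform continuity there are finitely many cuts. Let $J_1,J_2,\dots$ be the resulting intervals on which the change is $-a$, and write $F_k=F_{J_k}$. Then

$$-F_k''\ge a/2\quad\text{on }W_2. \tag{8}$$

For $x\in W$, any interval $I$ contains at least $-F_I''(x)/a-4$ of the $J_k$. Indeed, its partial end pieces contribute at most $3a$ to $-F_I''(x_W)$, and moving from $x_W$ to $x$ adds at most $a/2$.

Define

$$E_k=\{x\in W:\ 0\le F_k(x)\le4r^2a,\ \max(F_k(x-\lambda),F_k(x+\lambda))\ge0\}.$$

We claim that on $W$,

$$A_r\le2T+16a+4a\sum_k\mathbf 1_{E_k}. \tag{9}$$

Take an interval $I$ from the definition of $A_r(x)$, and suppose that $A:=-F_I''(x)>2T(x)$. Split $I$ at the point of $I$ nearest to $\min\{z^*(x-\lambda),z^*(x+\lambda)\}$.

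Both functions $h(\cdot;x\pm\lambda)$ are nonincreasing on the left part, which therefore contributes at most $T(x)$ to $A$. The right part contributes more than $A/2$, so it contains at least $A/(2a)-4$ of the $J_k$. One of $h(\cdot;x\pm\lambda)$ is nondecreasing on the right part. The corresponding values $F_k(x)$ are nonnegative and sum to at most $r^2A$, so at most $A/(4a)$ of them exceed $4r^2a$. Hence $x\in E_k$ for at least $A/(4a)-4$ indices, which proves (9).

*Step 4: Passing to the coarser scale.* Let $E_k'=\{x\in W_1:F_k(x)\ge0\ge\widetilde F_k(x)\}$. We claim that

$$|E_k|\le64\theta^2|E_k'|. \tag{10}$$

Consider the part of $E_k$ on which $F_k(x+\lambda)\ge0$. If it is nonempty, let $x_1$ be its largest point and put $g=F_k'(x_1)$. By (8),

$$0\le F_k(x_1+\lambda)\le4r^2a+g\lambda-a\lambda^2/4.$$

Since $4r^2\le\lambda^2/8$, this gives $g\ge a\lambda/8$. By concavity, the part under consideration lies in $[x_1-4r^2a/g,\,x_1]$.

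Now let $x_1\le x\le x_1+a\lambda^2/(8g)$. Then $x\le x_1+\lambda$, and concavity gives $0\le F_k(x)\le a\lambda^2/4$. By (6) and (8), $x\in E_k'$. Comparing lengths shows that this part of $E_k$ has measure at most $32\theta^2|E_k'|$. The other part is symmetric.

*Step 5: Merging intervals.* We claim that on $W_1$,

$$a\sum_k\mathbf 1_{E_k'}\le2A_\lambda+3a. \tag{11}$$

Suppose $x\in E_k'$ for exactly $L\ge4$ indices. Let $I$ run from the right endpoint of the first corresponding $J_k$ to the left endpoint of the last. By convexity, $h(\cdot;x)$ is nondecreasing on $I$, and $h(\cdot;x-\lambda)+h(\cdot;x+\lambda)$ is nonincreasing on $I$. Since $I$ contains the other $L-2$ intervals, (6) and (8) give

$$F_I(x)-\widetilde F_I(x)\ge(L-2)a\lambda^2/4.$$

By (6), $A:=-F_I''(x)\ge(L-3)a/2\ge a/2$. Moreover, $\widetilde F_I(x)\le0$, so $F_I(x)\le\frac12\lambda^2(A+a/2)\le\lambda^2A$. Therefore $A_\lambda(x)\ge(L-3)a/2$, which is (11).

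*Step 6: The recursion.* Integrate (9) over each window and apply (7), (10), and (11). The windows miss a set of measure at most $5\lambda$, and almost every point lies in at most three of the sets $W_1$. Since $1536\,\theta^2=\theta/2$,

$$\int_0^1A_r\le\frac\theta2\int_0^1A_{r/\theta}+C\phi(r/\theta)\qquad(r<\theta/10).$$

Because $\phi(r/\theta)\le\phi(r)/\theta$, the ratio $q(r)=\phi(r)^{-1}\int_0^1A_r$ satisfies $q(r)\le q(r/\theta)/2+C$. It is bounded on $[\theta/10,1]$ because $A_r\le2B$. It is therefore bounded on $(0,1]$. ∎

### EC.1.5. Proof of Theorem 2

The lower bound follows from Proposition 1 and Theorem 1. For the upper bound, on $\mathcal E(x)$ the weights satisfy

$$\sum_i\omega_i(X_i-x)=0,\qquad\sum_i\omega_i(X_i-x)(X_i-x)^\top=\tfrac13\,\mathrm{diag}(r_j(x)^2).$$

Taylor's theorem gives $\sup_z|\hat h_n-h|\le Cr^{\min\{\beta,2\}}+\xi(x)$ on this event. Off it, the regret is at most $2M$. Lemma 2 now settles the cases $d_z\ge2$ and $\beta\le2$.

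Let $d_z=1$ and $\beta>2$. On $\mathcal E(x)$,

$$\sup_z\Big|\hat h_n(z;x)-h(z;x)-\sum_j\frac{r_j(x)^2}6\,\partial_j^2h(z;x)\Big|\le\varepsilon(x):=Cr^{\beta_*}+\xi(x).$$

Hold the two decisions fixed and set $F=h(\hat z_n(x);\cdot)-h(z^*(x);\cdot)$. Optimality of $\hat z_n(x)$ implies

$$F(x)\le2\varepsilon(x)+\frac{dr^2}6\max_j\big(-\partial_j^2F(x)\big)^+ .$$

Put $\bar r=r\sqrt{d/3}$, which we may assume is at most $1$. Then either $F(x)\le4\varepsilon(x)$, or $F(x)\le-\bar r^2\partial_j^2F(x)$ for some $j$.

In the second case, $F(x)\le\bar r^2A_{\bar r}$, where $A_{\bar r}$ is computed along the $j$th coordinate line through $x$, after reflecting $z$ if $\hat z_n(x)<z^*(x)$. Sum over the $2d$ choices of coordinate and orientation. Lemma 1, Fubini's theorem, and Lemma 2 give

$$\mathcal R_n\le C\big(r^2\phi(r)+(nr^d)^{-1/2}\big).$$

The stated choice of $r$ completes the proof. ∎

## EC.2. Proofs in Section 4

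### EC.2.1. Proof of Theorem 3

Let $q=\min\{d,d_z-1\}$ and $a=\lfloor(d_z-1)/q\rfloor$, so that $\underline d=q+2-1/a$. The instance uses only the first $q$ covariates, which we again call $x$. It uses only $aq+1$ decision coordinates,

$$z=(w,t),\qquad w=(u,v)\in[0,1]^q\times[0,1]^{(a-1)q},\qquad t\in[0,1].$$

When $a=1$, the block $v$ is absent. Let $K$ be the smallest positive even integer with $K^{a(q+2)-1}\ge n$, and set

$$r=K^{-a},\qquad s=K^{-1},\qquad\eta=s/5,\qquad\delta=r^2/25,\qquad\pi=\delta/\eta.$$

*Step 1: Separated targets.* Write each $i\in\{0,\dots,K^a-1\}$ as $i=bK^{a-1}+e$ with $0\le e<K^{a-1}$. Call $i$ *active* if $b$ is even. Let $\sigma(0),\sigma(1),\dots$ be a path that visits each point of the grid $\{0,\dots,K-1\}^{a-1}$ once, in unit steps. Give $i$ the label $s\sigma(e)$.

For distinct active $i$ and $i'$, the labels are at distance at most $s|e-e'|\le s|i-i'|$. If $b=b'$, the labels are at distance at least $s$. If $b\ne b'$, then $r|i-i'|\ge s$.

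Partition $[0,1]^q$ into cells of side $r$. Call a cell active if all $q$ of its indices are active. The active cells have total volume $2^{-q}$. For an active cell $j$, let $u_j$ be its center, let $v_j$ list the labels of its indices, and put $w_j=(u_j,v_j)$. For distinct active cells,

$$\|v_j-v_l\|\le(s/r)\|u_j-u_l\|,\qquad\|w_j-w_l\|\ge5\eta. \tag{12}$$

*Step 2: The instance.* With the maximum taken over active cells, define

$$\Psi(w)=\max_j\big\{(r/s)^2\|v-v_j\|^2-\|u-u_j\|^2\big\}.$$

This is a variant of the function of Fitzpatrick (1988). By (12), $\Psi(w_l)=0$ for every active $l$. Next set

$$h(z;x)=\frac{\|u-x\|^2}{2-t}+2\|u-x\|^2+\Psi(w)+\frac\delta2\Big(t-\frac1{10}\Big)^2,$$

$$g_j(z)=\sqrt{\|w-w_j\|^2+\eta^2(2-t)^2}+\frac{\eta t}2 .$$

Let $Y$ be uniform on $[-1,1]$ and independent of $X$. Call $y$ *rare* if $y>1-2\pi$, an event of probability $\pi$. For $x$ in the active cell $j$, put

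$$c(z;x,y)=h(z;x)+\big(\mathbf 1\{y\text{ is rare}\}-\pi\big)g_j(z).$$

In the other cells put $c=h$. The conditional objective is $h$, a quadratic polynomial in $x$ with bounded coefficients. The costs are bounded and Lipschitz in $z$, uniformly in $n$.

The costs are also convex. The function $\Psi+\|u\|^2-(r/s)^2\|v\|^2$ is a maximum of affine functions, so $h-\|u\|^2-(r/s)^2\|v\|^2-\delta t^2/2$ is convex. In the variables $(w,t)$,

$$0\preceq\pi\nabla^2g_j\preceq\mathrm{diag}\big((\pi/\eta)I,\ \pi\eta\big)=\mathrm{diag}\big((r/s)^2I,\ \delta\big).$$

Since $r\le s$, both $h-\pi g_j$ and $h+(1-\pi)g_j$ are convex.

*Step 3: Locating the good decisions.* Let $l$ be active and suppose $\Delta:=\|x-u_l\|^2\le\delta/3600$. Evaluating $h$ at $(w_l,1/10)$ gives $h^*(x)\le3\Delta$. We also have $2\|u-x\|^2\ge\frac32\|u-u_l\|^2-6\Delta$. Using the term $j=l$ in $\Psi$,

$$\Gamma(z;x)\ge\tfrac12\|u-u_l\|^2+(r/s)^2\|v-v_l\|^2+\tfrac\delta2\big(t-\tfrac1{10}\big)^2-\tfrac{\delta}{400}.$$

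Every $z$ with $\Gamma(z;x)<\delta/400$ therefore satisfies

$$t>0,\qquad\|u-u_l\|\le r/50,\qquad\|w-w_l\|\le\eta. \tag{13}$$

*Step 4: No nonnegative weights select a good decision.* Suppose that cell $l$ contains no rare observation. This has probability at least $1-n\pi r^q\ge4/5$. Let $z$ satisfy (13). By (12), $\|w-w_j\|\ge4\eta$ for $j\ne l$. Differentiation gives

$$\partial_tg_l\le\eta\big(\tfrac12-\tfrac1{\sqrt2}\big)\le-\tfrac\eta5,\qquad0\le\partial_tg_j\le\tfrac\eta2\quad(j\ne l),\qquad\partial_th(z;x')\ge\tfrac14\|u-x'\|^2-\tfrac\delta{10}.$$

If $X_i$ lies in cell $l$, then $\partial_tc_i(z)\ge-\delta/10+\pi\eta/5=\delta/10>0$. Otherwise $\|u-X_i\|\ge2r/5$, and $\partial_tc_i(z)\ge r^2/25-\delta/10-\delta/2>0$.

Since $t>0$, decreasing $t$ slightly is feasible and strictly lowers every observed cost. So $z$ minimizes no objective (1) with nonnegative weights of positive sum. The regret at $x$ is therefore at least $\delta/400$.

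The contexts in Step 3 form balls of radius $r/300$ about the active centers, and their total volume is bounded below independently of $n$. Hence $\mathcal R_n\ge c_0\delta\asymp K^{-2a}\asymp n^{-2/\underline d}$. ∎

### EC.2.2. Proof of Theorem 4

Let $1/\rho$ be an integer, and let $Q(x)$ be the cube containing $x$.

*Step 1: Piecewise constant decisions lose only $\rho^2$.* We show that

$$\sum_Q\min_z\int_Q\Gamma(z;x)\,dx\le C\rho^2. \tag{14}$$

Both $h(z;\cdot)$ and $h^*$ are Lipschitz, so $\Gamma(z^*(x);x')\le C\rho$ when $x$ and $x'$ share a cube. The cubes touching the boundary have total volume at most $2d\rho$, and so contribute at most $C\rho^2$.

Let $\mathcal X_\rho=[\rho,1-\rho]^d$ and $u\in[-\rho,\rho]^d$, and put $e(x)=h^*(x)-h^*(x-u)$. Then $|e|\le C\rho$. For $x\in\mathcal X_\rho$, second-order smoothness of $h(z^*(x);\cdot)$ gives

$$\Gamma(z^*(x);x+u)+\Gamma(z^*(x);x-u)\le C\rho^2+e(x)-e(x+u).$$

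Integrate over $\mathcal X_\rho$. The integrals of $e$ cancel except on a set of volume at most $C\rho$. Since $\Gamma\ge0$, we obtain $\int_{\mathcal X_\rho}\Gamma(z^*(x);x+u)\,dx\le C\rho^2$.

For a cube $Q\subset\mathcal X_\rho$, averaging over the decisions $z^*(x)$ with $x\in Q$ gives

$$\min_z\int_Q\Gamma(z;x')\,dx'\le\rho^{-d}\int_Q\int_{[-\rho,\rho]^d}\Gamma(z^*(x);x+u)\,du\,dx.$$

Summing over $Q$ proves (14). Combined with (4) and the definition of $z_Q$, it yields

$$\mathbb E\,\Gamma(z_{Q(X)};X)\le C\big(\rho^2+n^{-\beta/(2\beta+d)}\big). \tag{15}$$

*Step 2: Leaving one observation out.* Condition on the first half of the sample. Number the second half $1,\dots,m$, where $m\asymp n$, and let observation $m+1$ be an independent test pair. Let $\hat z_Q^{-i}$ be the minimum-norm solution of (3) computed from these $m+1$ observations with observation $i$ omitted. With $Q_i=Q(X_i)$, set

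$$\gamma_i=\big(c_i(\hat z_{Q_i}^{-i})-c_i(z_{Q_i})\big)^+ .$$

By exchangeability,

$$\mathcal R_n\le\mathbb E\,\Gamma(z_{Q(X)};X)+\frac1{m+1}\,\mathbb E\sum_{i=1}^{m+1}\gamma_i. \tag{16}$$

Since $z_Q$ is feasible in (3) with value zero,

$$c_i(\hat z_Q^{-j})\le c_i(z_Q)\qquad\text{for all $Q$ and all }i\ne j. \tag{17}$$

*Step 3: Few of the $\gamma_i$ are positive.* Fix $Q$ and put $f_j=c_j-c_j(z_Q)$. Let $\bar z$ be the solution computed from all $m+1$ observations. It is the unique lexicographic minimizer of $(\max_jf_j(z),\|z\|)$. Call the minimum $\Lambda$, and let $\mathcal K_j$ be the set of $z\in\mathcal Z$ for which $(f_j(z),\|z\|)$ is lexicographically smaller than $\Lambda$. The sets $\mathcal K_j$ are convex and have empty intersection.

Suppose $Q_i=Q$ and $\gamma_i>0$. Since $f_i(\bar z)\le0$, we have $\hat z_Q^{-i}\ne\bar z$. Uniqueness of the lexicographic minimizer without observation $i$ then gives $\hat z_Q^{-i}\in\mathcal K_j$ for every $j\ne i$.

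If there were $d_z+2$ such indices, Radon's theorem would split the points $\hat z_Q^{-i}$ into two groups whose convex hulls meet. For each $j$, one of the groups omits index $j$, so a common point of the hulls would lie in every $\mathcal K_j$. This is impossible. Summing over the cubes, at most $L=\min\{m+1,(d_z+1)\rho^{-d}\}$ of the $\gamma_i$ are positive.

*Step 4: The $\gamma_i$ are small.* Put $b_i=(z_{Q_i},\hat z_{Q_i}^{-i})\in\mathcal Z^2$. By (17) and Lipschitz continuity, $\gamma_i\le\sqrt2\,G\|b_i-b_j\|$ for all $j\ne i$. The open balls with centers $b_i$ and radii $\gamma_i/(3G)\le D/3$ are therefore disjoint in $\mathbb R^{2d_z}$. Comparing volumes gives $\sum_i\gamma_i^{2d_z}\le C$. By Hölder's inequality, $\sum_i\gamma_i\le CL^{1-1/(2d_z)}$.

Substituting this and (15) into (16) gives

$$\mathcal R_n\le C\Big(n^{-\beta/(2\beta+d)}+\rho^2+n^{-1}\min\{n,\rho^{-d}\}^{1-1/(2d_z)}\Big).$$

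The choice $1/\rho=\lceil n^{1/(d+2-d/(2d_z))}\rceil$ bounds the last two terms by $Cn^{-2/(d+2-d/(2d_z))}$. The choice $1/\rho=n$ bounds them by $Cn^{-1/(2d_z)}$. The better of the two is $Cn^{-2/\overline d}$. ∎
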